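# Causal Matrix Completion without Complete Anchors via Expander Synthetic Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed Synthetic Nearest Neighbors (MSNN) estimates a counterfactual entry under missing-not-at-random (MNAR) assignment by pooling treatment levels inside a fully observed anchor submatrix. Sparse data rarely contain large anchors of this kind, and the MSNN error bound decays only as the fourth root of the number of anchor columns. We propose Expander Synthetic Nearest Neighbors (ESNN), whose anchor need only contain an unknown expander of polylogarithmic degree with non-degenerate neighborhoods. The assignment may be a deterministic function of the latent factors. For every fixed rank we prove a square-root error bound, asymptotic normality with a feasible standard error, and a matching local minimax lower bound. To first order, ESNN behaves as if all factors other than those of the target row and column were known.

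## 1. Introduction

Causal matrix completion imputes unobserved potential outcomes from low-rank structure. Its central difficulty is that the latent factors drive both the outcomes and the treatment assignment. Synthetic Nearest Neighbors (SNN) handles this by conditioning on the assignment and working inside a fully observed anchor submatrix (Agarwal et al., 2023).

We study the version with several treatment levels, formulated by Luo and Zhang (2026). When row factors are shared across levels, their MSNN estimator lets different anchor columns come from different levels. They show that MSNN inherits the error bound and normal limit of SNN (their Theorems 4.5 and 4.6). They also show that it has many more anchors available when data are missing completely at random (MCAR; their Theorem 4.8).

The anchor must still be complete. In an $n\times n$ MCAR design of rank $r$, it typically does not exist once the treatment probabilities fall well below $n^{-2/(r+2)}$. When it does exist, the error bound contains the term $|\mathrm{MAC}|^{-1/4}$, where $\mathrm{MAC}$ is the set of anchor columns. The latest analysis of SNN keeps both the complete anchor and the fourth root (Agarwal et al., 2026). Optimal entrywise inference is known for block designs (Yan and Wainwright, 2024) and for uniform random sampling (Chen et al., 2019; Huang and Gu, 2026). For sparse deterministic patterns, the optimal entrywise results we know of concern additive and rank-one matrices (Chen et al., 2024).

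We propose **E**xpander **S**ynthetic **N**earest **N**eighbors (**ESNN**) for general rank. With a fixed sparse pattern, there is no sampling randomness to stop small biases from being amplified as they travel through the observation graph. ESNN multiplies each residual by an independent complex number $\xi$ with $\mathbb E\xi=1$ and $\mathbb E\xi^2=\mathbb E\xi^3=\dots=0$. This cancels the bias of the fitted factors to every order. Our contributions are the following.

1. We replace the complete anchor by an unknown expander of degree about $\log^3 n$, and prove an error bound with square-root decay in the numbers of informative observations in the target row and column (Theorem 4.5).
2. We prove a studentized normal limit, and a lower bound that matches its variance, constant included, when the target row and column are fully used and the noise is homoskedastic Gaussian (Theorems 4.6 and 4.7).
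3. We obtain the rate $(mp_d)^{-1/2}+(np)^{-1/2}$ for confounded and dependent assignments. Here $p_d$ and $p$ are merely lower bounds on the propensities of the target level and of one auxiliary level (Theorem 4.9).

## 2. Preliminaries

There are $m$ rows, $n$ items and treatment levels $\mathcal L=\{1,\dots,l\}$. The assignment is $D\in(\{0\}\cup\mathcal L)^{m\times n}$, and the potential outcome $Y^{(d')}_{aj'}$ is observed exactly when $D_{aj'}=d'$.

**Problem Statement.** For a given $(i,j,d)$, estimate the expected potential outcome $A_{ij}^{(d)}$ and give a confidence interval for it.

**Assumption 2.1** (Low rank with shared row factors). $Y^{(d')}_{aj'}=A^{(d')}_{aj'}+\epsilon^{(d')}_{aj'}$, where $A^{(d')}_{aj'}=\langle u_a,v^{(d')}_{j'}\rangle$ and the factors lie in $\mathbb R^r$.

**Assumption 2.2** (Selection on latent factors). The noise has mean zero given $\mathcal E=\{U,V,D\}$, where $U,V$ collect the factors.

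Probabilities are conditional on $\mathcal E$, except in Section 4.3.

As in MSNN, each level has a known scale $f(d')>0$. A *mixed column* is a pair $b=(j',d')$. Put $v_b=v_{j'}^{(d')}/f(d')$ and $S_{ab}=\langle u_a,v_b\rangle$. The cell $(a,b)$ is observed if $D_{aj'}=d'$, and its normalized outcome is then $Y_{ab}=S_{ab}+\epsilon_{ab}$. We also write $j$ for the mixed column $(j,d)$, so that $A_{ij}^{(d)}=f(d)S_{ij}$.

An *anchor* is a set $\mathcal R$ of $M$ rows other than $i$, together with a set $\mathcal C$ of $N$ mixed columns other than $j$. It may be chosen using $D$. Let $S=[S_{ab}]_{\mathcal R\times\mathcal C}$, let $\Omega\subseteq\mathcal R\times\mathcal C$ be the observed cells, and put
$$I=\{a\in\mathcal R:(a,j)\text{ is observed}\},\qquad J=\{b\in\mathcal C:(i,b)\text{ is observed}\}.$$
We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm of a matrix. The transpose $^\top$ never conjugates.

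### 2.1 Identification

Suppose that $\{u_a\}_{a\in I}$ and $\{v_b\}_{b\in J}$ each span $\mathbb R^r$. Define
$$\beta_a=u_i^\top\Big(\sum_{a'\in I}u_{a'}u_{a'}^\top\Big)^{-1}u_a,\qquad \alpha_b=v_j^\top\Big(\sum_{b'\in J}v_{b'}v_{b'}^\top\Big)^{-1}v_b. \tag{1}$$
Then $\sum_I\beta_au_a=u_i$ and $\sum_J\alpha_bv_b=v_j$, so $S_{ij}=\sum_I\beta_aS_{aj}=\sum_J\alpha_bS_{ib}$. These are the usual minimum-norm synthetic weights. They do not depend on the basis chosen for the factors.

## 3. From MSNN to ESNN: Data Integration across Incomplete Anchors

### 3.1 MSNN with complete anchors

MSNN requires $\Omega=\mathcal R\times\mathcal C$, $I=\mathcal R$ and $J=\mathcal C$. It splits the rows into subgroups, runs principal component regression in each, and averages the results. A subgroup with $M'$ rows and synthetic weights $\beta'$ contributes
$$\frac{r^{1/2}}{N^{1/4}}+\frac{r^{3/2}\|\beta'\|_1\sqrt{\log(M'N)}}{\sqrt{\min(M',N)}} \tag{2}$$
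to the normalized error bound. These contributions are averaged, so adding subgroups does not reduce them.

### 3.2 Expander Synthetic Nearest Neighbors

The inputs are $r$, a conditioning bound $\kappa\ge4$, a density bound $p\in(0,1]$, and a number $\ell\ge\max\{1,\log(M+N)\}$. For a small absolute constant $c_0$, set
$$\gamma=\kappa^{-3}/16,\qquad \rho=c_0\kappa^{-5},\qquad \lambda=\rho^2,\qquad T=\lceil\ell\rceil+2.$$
Let $\mathcal V=\mathcal R\sqcup\mathcal C$. An array $\theta=(\theta_x)_{x\in\mathcal V}$ holds one factor for each anchor row and column.

**Algorithm 1: ESNN$(i,j,d)$**

1. Obtain two factor estimates $\check\theta,\hat\theta$ from Algorithm 2.
2. Choose $\varpi\in[0,1]^I$ to maximize $\sum_I\varpi_a$ subject to $\sum_I\varpi_a(\check\theta_a\check\theta_a^\top-\gamma\,\mathrm{Id})\succeq0$.
3. Put $H_I=\sum_I\varpi_a\check\theta_a\hat\theta_a^\top$ and $\hat v_j=H_I^{-1}\sum_I\varpi_a\check\theta_aY_{aj}$.
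4. Repeat steps 2 and 3 with $J$ and $Y_{ib}$ to get $H_J$ and $\hat u_i$.
5. Output $\hat A_{ij}^{(d)}=f(d)\,\hat u_i^\top\hat v_j$.

In both algorithms, ties are broken by a fixed measurable rule, and the output is zero if a step is undefined.

### 3.3 Finding anchor weights and factors

Let $\mathcal W(\Omega,p,\lambda,c)$ be the convex set of matrices $W\in[0,1/p]^{\mathcal R\times\mathcal C}$ that vanish off $\Omega$, have all row and column averages at most $c$, and satisfy
$$\|W-\mathbf 1\mathbf 1^\top\|\le\lambda\sqrt{MN}.$$
Reweighting observations toward the all-ones matrix is an idea of Cheng and Ge (2018). Define the local Gram matrices
$$G_a(W,\theta)=\frac1N\sum_bW_{ab}\theta_b\theta_b^\top,\qquad G_b(W,\theta)=\frac1M\sum_aW_{ab}\theta_a\theta_a^\top .$$

Give rows the mass $\mu_a=1/M$ and columns the mass $\mu_b=1/N$. Arrays indexed by $\mathcal V$ carry the norms $\|h\|^2=\sum_x\mu_x|h_x|^2$ and $\|h\|_\infty=\max_x|h_x|$. Given $W$, a cell $e=(a,b)$ has mass $w_e=W_e/(MN)$, and arrays indexed by cells of positive mass carry the norm $\|y\|_w^2=\sum_ew_e|y_e|^2$. Adjoints refer to the corresponding Hermitian inner products. Products of arrays are entrywise.

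Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. For $z\in\mathbb C^r$ put $\psi(z)=\chi(|z|^2/\rho^2)z$.

A *multiplier* is $\xi=2\exp(\sqrt{-1}\,\varphi)$, where $\varphi$ has density $(1+\cos\varphi)/(2\pi)$ on $[0,2\pi]$. Direct integration gives
$$\mathbb E\xi=1,\qquad \mathbb E\xi^s=0\quad(s=2,3,\dots). \tag{3}$$

**Algorithm 2: AnchorFactors**

1. Assign the cells of $\Omega$ independently and uniformly to folds $\Omega_1,\dots,\Omega_T$. Put $\mathcal W_k=\mathcal W(\Omega_k,p/T,2\lambda,3)$.
2. Choose $W\in\mathcal W_1$ without using outcomes. Let $\hat P$ hold the top $r$ left singular vectors of $\hat S=[W_{ab}Y_{ab}]$. Let $\theta^1$ consist of the rows of $\sqrt M\hat P$ and of $\hat S^\top\hat P/\sqrt M$. Let $\Pi$ be the orthogonal projection onto
$$\mathcal H=\Big\{h\in(\mathbb C^r)^{\mathcal V}:\sum_{a\in\mathcal R}h_a(\theta^1_a)^\top=0\Big\}.$$
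3. For $k=2,\dots,T$:
   - Let $\tilde\theta_x$ be the projection of $\operatorname{Re}\theta^{k-1}_x$ onto the ball of radius $2\kappa$.
   - Choose $W\in\mathcal W_k$ and $\nu\in[0,\infty)^{\mathcal V}$ to minimize $\|\nu\|$ subject to $G_x(W,\tilde\theta)\succeq(\gamma-\nu_x)\mathrm{Id}$ for all $x$.
   - Draw independent multipliers $(\xi_e)_{e\in\Omega_k}$. For $e=(a,b)$ define
$$(Zh)_e=h_a^\top\tilde\theta_b+\tilde\theta_a^\top h_b,\qquad \mathcal M_e(h)=\tilde\theta_a^\top\tilde\theta_b+(Zh)_e+\psi(h_a)^\top\psi(h_b).$$
   - Let $\theta^k$ be the solution $\theta\in\theta^1+\mathcal H$ of
$$\Pi\Big\{Z^*\big[\xi\,(\mathcal M(\theta-\tilde\theta)-Y)\big]+\nu\,(\theta-\tilde\theta)\Big\}=0. \tag{4}$$
4. Output $\check\theta=\operatorname{Re}\theta^{T-1}$ and $\hat\theta=\operatorname{Re}\theta^T$.

**Remark 3.1** (Computation). No biclique search is involved. ESNN uses one singular value decomposition and $O(\ell)$ semidefinite programs of polynomial size. On the high-probability event of our analysis, (4) has a unique solution, which a linearly convergent fixed-point iteration finds (Lemma B.3).

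## 4. Theoretical results

### 4.1 Additional assumptions

**Assumption 4.1** (Bounded means). $|A^{(d')}_{aj'}|\le f(d')$ for all $a,j',d'$.

**Assumption 4.2** (Sub-Gaussian noise). The normalized noises of the observed cells are independent and satisfy $\mathbb E\exp(\epsilon_{ab}^2/\kappa^2)\le2$. Their variances $\sigma_{ab}^2$ may be unequal and unknown.

**Assumption 4.3** (Balanced spectrum). The $r$-th singular value of $S$ is at least $\sqrt{MN}/\kappa$.

These are the conditions underlying the MSNN theorems, with $\kappa$ of order $\sqrt r$. We take the spectral condition in the form used by Agarwal et al. (2023, 2026), which includes $\|S\|_F^2\gtrsim MN$; the MSNN proof is a reduction to the 2023 result.

The next assumption replaces completeness of the anchor. Put $\Sigma_u=M^{-1}\sum_{\mathcal R}u_au_a^\top$ and $\Sigma_v=N^{-1}\sum_{\mathcal C}v_bv_b^\top$.

**Assumption 4.4** (Expander anchor). Some $W^\circ\in\mathcal W(\Omega,p,\lambda,2)$ satisfies, for all $a\in\mathcal R$ and $b\in\mathcal C$,
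$$\frac1N\sum_{b'}W^\circ_{ab'}v_{b'}v_{b'}^\top\succeq\frac{\Sigma_v}{\kappa},\qquad \frac1M\sum_{a'}W^\circ_{a'b}u_{a'}u_{a'}^\top\succeq\frac{\Sigma_u}\kappa .$$

**Justification for Assumption 4.4.** A complete anchor satisfies it with $W^\circ=\mathbf 1\mathbf 1^\top$ and $p=1$. The estimator is not told $W^\circ$, and $\lambda$ need not tend to zero. The assumption survives decreasing $p$ and revealing further cells, even adversarially. It also covers anchors with no complete $2\times2$ submatrix, such as the incidence graph of a large projective plane whose neighborhoods carry non-degenerate factors.

Call a nonempty set $I'\subseteq\mathcal R$ *balanced* if $|I'|^{-1}\sum_{I'}u_au_a^\top\succeq\Sigma_u/\kappa$, and likewise for sets of columns. Let $n_I$ and $n_J$ be the sizes of the largest balanced subsets of $I$ and $J$, and assume both are positive. Put
$$n_*=\min(n_I,n_J),\qquad \Delta=p\min(M,N),\qquad \eta=\sqrt{\ell^3/\Delta}.$$

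### 4.2 Improvement of Finite-sample bound and Asymptotic Normality

**Theorem 4.5** (Finite-sample error bound). There are absolute constants $c_0,C_0>0$ such that the following holds with $K_0=\kappa^{C_0}$. Let Assumptions 2.1, 2.2 and 4.1–4.4 hold, and let $\Delta\ge K_0\ell^3$. For $1\le t\le\max(n_I,n_J)$, with probability at least $1-4\mathrm e^{-t}-\mathrm e^{-4\ell}$,
$$\big|\hat A_{ij}^{(d)}-A_{ij}^{(d)}\big|\le f(d)\,K_0\Big(\sqrt{t/n_I}+\sqrt{t/n_J}\Big). \tag{5}$$
If $I$ and $J$ are themselves balanced, then on the same event
$$\bigg|\frac{\hat A_{ij}^{(d)}-A_{ij}^{(d)}}{f(d)}-\sum_{a\in I}\beta_a\epsilon_{aj}-\sum_{b\in J}\alpha_b\epsilon_{ib}\bigg|\le K_0\bigg(\eta\sqrt{\frac t{n_*}}+\frac t{\sqrt{n_In_J}}\bigg). \tag{6}$$

The degree $\Delta$ does not appear in (5). Thus a well observed target row and column give error $n^{-1/2}$ even when every other row and column has only polylogarithmically many observations.

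For inference, put $\hat\beta_a=\hat u_i^\top H_I^{-1}\check\theta_a$ and $\hat\alpha_b=\hat v_j^\top H_J^{-1}\check\theta_b$, and define
$$\mathrm{se}^2=\sum_I\beta_a^2\sigma_{aj}^2+\sum_J\alpha_b^2\sigma_{ib}^2,\qquad \widehat{\mathrm{se}}^{\,2}=\sum_I\hat\beta_a^2(Y_{aj}-\hat\theta_a^\top\hat v_j)^2+\sum_J\hat\alpha_b^2(Y_{ib}-\hat u_i^\top\hat\theta_b)^2 .$$

**Theorem 4.6** (Asymptotic Normality). Consider a sequence of problems as in Theorem 4.5, with $\kappa$ fixed and $I,J$ balanced. Suppose that (i) $n_*\to\infty$, (ii) $\Delta/\ell^3\to\infty$, and (iii) $\liminf n_*\mathrm{se}^2>0$. Then $\widehat{\mathrm{se}}/\mathrm{se}\to1$ in probability, and
$$\frac{\hat A_{ij}^{(d)}-A_{ij}^{(d)}}{f(d)\,\widehat{\mathrm{se}}}\xrightarrow{d}\mathcal N(0,1).$$

Condition (iii) holds, for example, when the variances and $|S_{ij}|$ are bounded away from zero. Indeed, Section 2.1 gives $|S_{ij}|\le|\beta|\sqrt{|I|}$ and $|S_{ij}|\le|\alpha|\sqrt{|J|}$.

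For the lower bound, let $\bar I\supseteq I$ and $\bar J\supseteq J$ index *all* observed cells of the mixed column $j$ and of row $i$. Define $\bar\beta,\bar\alpha$ from these sets by (1).

**Theorem 4.7** (Lower bound). In the setting of Theorem 4.5, let $D_{ij}\ne d$ and let the normalized noises be $\mathcal N(0,\sigma^2)$. Suppose $\overline{\mathrm{se}}^{\,2}:=\sigma^2(|\bar\alpha|^2+|\bar\beta|^2)>0$. For each $R\ge1$ there is a family of models, indexed by $|y|\le R$, that changes only $u_i$ and $v_j$ and moves each normalized mean by at most $K_0R^2/\sqrt{n_*}$, such that every estimator $\hat A$ satisfies
$$\sup_{|y|\le R}\frac{\big(\mathbb E_y[\hat A-A_{ij}^{(d)}(y)]^2\big)^{1/2}}{f(d)}\ \ge\ \frac{\overline{\mathrm{se}}}{\sqrt{1+\pi^2/R^2}}-\frac{K_0R^2}{\sqrt{n_In_J}} .$$

Under the conditions of Theorem 4.6, we have $\overline{\mathrm{se}}/\mathrm{se}\to1$ if $I=\bar I$ and either $J=\bar J$ or $|I|=o(|J|)$. The latter is the data-scarce regime. Letting $R\to\infty$ slowly then shows that the asymptotic variance of ESNN is optimal, including its constant. The family respects Assumption 4.1 whenever that assumption holds with fixed slack.

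The three theorems are proved in Appendix B.3.

**Remark 4.8** (Comparison with MSNN). For a complete mixed anchor, $n_I=|\mathrm{MAR}|$ and $n_J=|\mathrm{MAC}|$ are its numbers of rows and columns. At fixed rank, (5) therefore replaces (2) by $|\mathrm{MAR}|^{-1/2}+|\mathrm{MAC}|^{-1/2}$. Normality no longer needs a growing number of subgroups, nor that (2) be negligible. If the anchor has rank below $r$, the two inclusion assumptions of MSNN give the same rank to the anchor bordered by row $i$ and column $j$, and our upper bounds apply with that rank.

The price is that the shorter side must be at least $K_0\ell^3$, and we have not optimized the exponent $C_0$. We claim no improvement for smaller anchors or for rapidly growing rank.

### 4.3 Sample efficiency for large matrix

Now let $D$ be random, and condition only on $(U,V)$. Fix any level $d_0$, and take $\mathcal R=[m]\setminus\{i\}$ and $\mathcal C=([n]\setminus\{j\})\times\{d_0\}$.

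**Theorem 4.9** (Confounded and dependent assignment). Let Assumptions 2.1, 2.2 and 4.1–4.3 hold. Suppose that the entries of $D$ can be listed in a fixed order such that, given $(U,V)$ and the earlier entries:

- each $D_{aj'}$ with $j'\neq j$ equals $d_0$ with probability at least $p$;
- each $D_{aj}$ with $a\ne i$ equals $d$ with probability at least $p_d$.

If $\Delta\ge K_0\ell^3$ and $1\le t\le Mp_d/K_0$, then with probability at least $1-5\mathrm e^{-t}-2\mathrm e^{-4\ell}$,
$$\big|\hat A_{ij}^{(d)}-A_{ij}^{(d)}\big|\le2f(d)K_0\bigg(\sqrt{\frac t{Mp_d}}+\sqrt{\frac t{Np}}\bigg).$$

The propensities need not be known, structured, or of comparable size. The proof is in Appendix B.4.

#### 4.3.1 Case study: missing completely at random

Let the entries of $D$ be independent with $\mathbb P(D_{aj'}=d')=p_{d'}$. Let $d_0$ be a most frequent level and take $p=p_{\max}=p_{d_0}$.

**Corollary 4.10.** Let Assumptions 2.1, 2.2 and 4.1–4.3 hold with $\kappa$ and $l$ fixed, and let $m\asymp n\to\infty$.

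(a) If $\Delta\ge K_0\ell^3$ and $mp_d\to\infty$, then ESNN has error $f(d)\,O_p\big((mp_d)^{-1/2}+(np_{\max})^{-1/2}\big)$.

(b) A complete mixed anchor with $g$ rows and $g$ columns exists with probability at most $(l\,mn\,p_d\,p_{\max}^{g+1})^g$.

**Remark 4.11.** By (b), with probability tending to one, MSNN has no anchor of rank $r$ when $p_{\max}=o(n^{-2/(r+2)})$. For a constant $c>0$, the shorter side of every anchor is bounded when $p_{\max}\le n^{-c}$, and is $O(\log n)$ when $p_{\max}\le1-c$. Also $\|\beta'\|_1\ge|S_{ij}|$. So for a target bounded away from zero, (2) does not vanish in the first of these two cases and is at least of order $(\log n)^{-1/2}$ in the second. ESNN is consistent once $np_{\max}\gtrsim\log^3n$ and $mp_d\to\infty$. The last condition is necessary, since otherwise the target column is empty with non-vanishing probability.

## 5. Conclusions and Future work

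Complete anchors are not needed for optimal entrywise causal inference. A sparse expander with non-degenerate neighborhoods suffices, even when the assignment is determined by the latent factors. This paper is theoretical and reports no experiments, and its tuning constants are conservative. Sharp dependence on the rank, data-driven choices of $r$ and $\kappa$, and lowering the degree from $\log^3n$ to $\log n$ remain open.

## Appendix A. Related Works

The model, the pooling of levels and the scaling by $f$ are taken from Luo and Zhang (2026), who build on Agarwal et al. (2023). For complete blocks, square-root rates and a two-term variance are already known (Bai and Ng, 2021; Yan and Wainwright, 2024). The latter paper also proves a Bayesian Cramér–Rao bound, and Theorem 4.7 follows that approach. Xiong and Pelger (2023) allow more general patterns, in which pairs of rows share a constant fraction of the columns. What is new here is attaining this variance on a sparse deterministic pattern.

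For uniform sampling, Chen et al. (2019) and Huang and Gu (2026) obtain efficient inference at polylogarithmic degree. The rate in Corollary 4.10(a) is thus to be expected, and we include it for comparison with MSNN. Xi et al. (2024) and Mehrotra et al. (2026) give error bounds for independent non-uniform sampling. Theorems 4.5 and 4.6 use no randomness of the pattern.

Deterministic patterns have been studied for exact recovery and for weighted Frobenius error (Bhojanapalli and Jain, 2014; Foucart et al., 2021). The first of these papers also pairs a spectral gap with a Gram condition. Chen et al. (2024) allow arbitrary graphs, which we do not, but treat additive and rank-one matrices.

Our weight class comes from Cheng and Ge (2018). Adaptive reweighting appears in Kelner et al. (2024), who give a nearly linear-time algorithm for independently revealed entries, with an error that scales with the magnitude of the noise. Yang et al. (2024) use semidefinite reweighting to get entrywise bounds in a ranking model.

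Removing bias with complex randomness goes back to Stefanski (1989), for Gaussian noise of known variance. Complex variables with vanishing moments are also used in sketching (Ganguly, 2004). We have not seen the multiplier (3) used in an estimating equation. It needs no knowledge of the noise distribution.

## Appendix B. Proofs

### B.1 Conventions and Initialization

The letter $C$ denotes absolute constants that do not depend on $c_0$. The letter $K$ denotes powers of $\kappa$ whose exponents depend only on $c_0$. Both may change between occurrences. We first choose $c_0$ small and then $C_0$ large. Since $\mathrm e^\ell\ge\Delta\ge K_0\ell^3$, each quantity $K\eta$ below is as small as required, and $K\ell\le\mathrm e^\ell$. Assumptions 4.1 and 4.3 give $r\le\kappa^2$. Write $(\cdot,\cdot)$ for the real part of the Hermitian inner product, and put
$$\mu_*=\min_x\mu_x,\qquad \Delta'=\Delta/T,\qquad \omega=\frac T{pMN}=\frac{\mu_*}{\Delta'},\qquad\tau=3\kappa\sqrt\ell .$$
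For $W\in\mathcal W_k$ we have $w_e\le\omega$ and $\sum_{e\ni x}w_e\le3\mu_x$. Also
$$\tau\sqrt{\ell/\Delta'}\le K\eta,\qquad \sqrt\omega\ge\mathrm e^{-\ell},\qquad \eta\sqrt{\mu_*}\ge\mathrm e^{-\ell}. \tag{7}$$

We use four standard facts.

**(F1)** (Tropp, 2012, Theorem 1.6, applied after centering.) Let $X_s$ be independent $d_1\times d_2$ matrices with $\|X_s\|\le R$. Let $v$ bound both $\|\sum\mathbb EX_sX_s^*\|$ and $\|\sum\mathbb EX_s^*X_s\|$. Then
$$\mathbb P\Big(\Big\|\sum(X_s-\mathbb EX_s)\Big\|\ge y\Big)\le(d_1+d_2)\exp\Big(-\frac{y^2}{2v+4Ry/3}\Big).$$

**(F2)** (Boucheron et al., 2005, Theorem 2.) Let $X$ be a real function of independent variables, and let $X^e$ result from resampling the $e$-th variable. Put $\mathsf V=\sum_e\mathbb E'(X-X^e)^2$, where $\mathbb E'$ averages over the resampling. Then $\|X-\mathbb EX\|_{L^s}\le4\sqrt s\,\|\sqrt{\mathsf V}\|_{L^s}$ for $s\ge2$.

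**(F3)** Let $F$ be a Lipschitz self-map of a Hilbert space with $(F(h)-F(h'),h-h')\ge g\|h-h'\|^2$ for some $g>0$. Then $h\mapsto h-gF(h)/\mathrm{Lip}(F)^2$ is a contraction. Hence $F$ has a unique root $h_0$, and $\|h-h_0\|\le\|F(h)\|/g$ for all $h$.

**(F4)** Let $W\in\mathcal W_k$, and let $y$ and $y'$ be real vector-valued arrays on $\mathcal R$ and $\mathcal C$. Applying the spectral bound to each coordinate gives
$$\Big|\sum_{a,b}w_{ab}\langle y_a,y'_b\rangle-\Big\langle\sum_a\mu_ay_a,\sum_b\mu_by'_b\Big\rangle\Big|\le2\lambda\|y\|\|y'\|.$$

**Reduction to bounded noise.** For $e\in\Omega$, let $\mathcal T_e$ be the union of $\{|\epsilon_e|>\tau\}$ and an auxiliary independent event of probability $\mathrm e^{-8\ell}$. Then $\mathrm e^{-8\ell}\le\mathbb P(\mathcal T_e)\le2\mathrm e^{-8\ell}$. On $\mathcal T_e$, replace $\epsilon_e$ by $\mathbb E[\epsilon_e\mid\mathcal T_e]$. Jensen's inequality gives $\exp(\mathbb E[\epsilon_e\mid\mathcal T_e]^2/\kappa^2)\le2\mathrm e^{8\ell}$. So the new variables are independent, centered and bounded by $\tau$. They all agree with the old ones except with probability $\mathrm e^{-6\ell}$. From now on we assume $|\epsilon_e|\le\tau$ on $\Omega$.

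**Normalization.** Choose the basis in which $\Sigma_u=\mathrm{Id}$. Then $\Sigma_v\succeq\kappa^{-2}\mathrm{Id}$ by Assumption 4.3. Averaging $S_{ab}^2\le1$ over $\mathcal R$ or over $\mathcal C$ shows that $|v_b|\le1$ and $|u_a|\le\kappa$ for every mixed column and every row, including the targets.

**Lemma B.1** (Initialization). With probability at least $1-\mathrm e^{-6\ell}$, there is a matrix $G$ with singular values in $[1/2,1]$, determined by the fold labels and the first fold, with the following properties. Put $\theta^\star_a=G^{-\top}u_a$ and $\theta_b^\star=Gv_b$. Then:

(i) $S_{ab}=\theta_a^{\star\top}\theta_b^\star$, $\ \|\theta^\star\|_\infty\le2\kappa$, $\ \theta^\star\in\theta^1+\mathcal H$ and $\|\theta^\star-\theta^1\|\le\rho$.

(ii) Each $\mathcal W_k$ contains a matrix $W^k$ with $G_x(W^k,\theta^\star)\succeq2\gamma\,\mathrm{Id}$ for all $x$.

*Proof.* Let $W^k_e=TW^\circ_e\mathbf 1\{e\in\Omega_k\}$, which has mean $W^\circ_e$. Apply (F1) to $W^k/\sqrt{MN}$, to the row and column averages of $W^k$, and to its local Gram matrices in the normalized basis. In each case $R,v\le K/\Delta'$. So, except with probability $\mathrm e^{-7\ell}$, all deviations are at most $K\sqrt{\ell/\Delta'}\le K\eta$. Then $W^k\in\mathcal W_k$ for all $k$, and its local Gram matrices are at least $\frac12\kappa^{-3}\mathrm{Id}$.

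For the matrix $W$ of step 2,
$$\hat S-S=[(W_{ab}-1)\langle u_a,v_b\rangle]+[W_{ab}\epsilon_{ab}].$$
The first term has norm at most $2\kappa\lambda\sqrt{MN}$ by (F4). Apply (F1) to the second term divided by $\sqrt{MN}$, with $R=\tau/\Delta'$ and $v=3\tau^2/\Delta'$. By (7), that term has norm at most $K\eta\sqrt{MN}$, except with probability $\mathrm e^{-7\ell}$. Hence $\|\hat S-S\|\le3\kappa\lambda\sqrt{MN}$.

Let $P$ have rows $u_a^\top/\sqrt M$, so its columns are orthonormal. Put $G=\hat P^\top P$ and $Q=\mathrm{Id}-\hat P\hat P^\top$. Since $S$ has rank $r$, we have $\|QS\|\le2\|\hat S-S\|$. Assumption 4.3 then gives $\|QP\|\le6\kappa^2\lambda$. So the singular values of $G$ lie in $[1/2,1]$, which yields (ii) and the bound on $\|\theta^\star\|_\infty$.

The row part of $\theta^\star-\theta^1$ is $\sqrt M\,QPG^{-1}$, which is orthogonal to $\hat P$. Thus $\theta^\star-\theta^1\in\mathcal H$. The column part is $(S-\hat S)^\top\hat P/\sqrt M$. Therefore $\|\theta^\star-\theta^1\|\le\sqrt r\,(12\kappa^2+3\kappa)\lambda\le\rho$. ∎

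### B.2 Proof of Factor Recovery

Fix a round $k\ge2$. Condition on the labels and on all earlier folds and multipliers, and assume the conclusions of Lemma B.1. Then $\tilde\theta,W,\nu$ are fixed, and the pairs $(\xi_e,\epsilon_e)$ in fold $k$ are independent. Define
$$h^\star=\theta^\star-\tilde\theta,\qquad s_x=(|h^\star_x|-\rho/4)_+,\qquad\Phi=\|s\|,\qquad L=Z^*Z+\nu .$$
The potential $\Phi$ measures how far $\tilde\theta$ is from being uniformly accurate. Lemmas B.2–B.5 assume $\Phi\le\rho$. We will use $\|h^\star\|_\infty\le4\kappa$, $\ \|h^\star\|\le2\rho$, and
$$\|Z\|\le5\kappa,\qquad|(Zh)_e|\le4\kappa\|h\|/\sqrt{\mu_*}. \tag{8}$$

**Lemma B.2** (Weights). We have $\|\nu\|\le8\kappa\lambda\Phi$, and $(Lh,h)\ge\frac\gamma2\|h\|^2$ for $h\in\mathcal H$.

*Proof.* Put $\tilde s_a=N^{-1}\sum_b(W^k_{ab}-1)s_b$, and define $\tilde s_b$ symmetrically. Then $\|\tilde s\|\le2\lambda\Phi$. Since $\|\tilde\theta_x\tilde\theta_x^\top-\theta^\star_x\theta_x^{\star\top}\|\le4\kappa(\rho/4+s_x)$, we get
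$$\|G_x(W^k,\tilde\theta)-G_x(W^k,\theta^\star)\|\le4\kappa\big(3\rho/4+\Phi+|\tilde s_x|\big)\le\gamma+4\kappa|\tilde s_x| .$$
So the pair $(W^k,4\kappa|\tilde s|)$ is feasible, which proves the first claim.

The operator $L$ is real and self-adjoint, and $\mathcal H$ is closed under conjugation. It therefore suffices to treat real $h\in\mathcal H$. Expanding the square,
$$(Lh,h)=\sum_x\mu_xh_x^\top\big(G_x(W,\tilde\theta)+\nu_x\mathrm{Id}\big)h_x+2\sum_{a,b}w_{ab}\langle h_a\tilde\theta_a^\top,\tilde\theta_bh_b^\top\rangle_F .$$
The first sum is at least $\gamma\|h\|^2$. Because $h\in\mathcal H$, we have $\sum_a\mu_ah_a\tilde\theta_a^\top=\sum_a\mu_ah_a(\tilde\theta_a-\theta_a^1)^\top$, which has Frobenius norm at most $3\rho\|h\|$. By (F4), the second term is at most $(12\kappa\rho+16\kappa^2\lambda)\|h\|^2\le\frac\gamma2\|h\|^2$ in absolute value. ∎

In the variable $\delta=\theta-\theta^\star\in\mathcal H$, equation (4) reads $\hat F(\delta)=0$, where
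$$\hat F(\delta)=\Pi\big\{L\delta+\nu h^\star+Z^*[(\xi-1)Z\delta+\xi(\hat q(\delta)-\epsilon)]\big\},$$
$$\hat q_{ab}(\delta)=\psi(h_a^\star+\delta_a)^\top\psi(h_b^\star+\delta_b)-h_a^{\star\top}h_b^\star .$$

We compare it with an oracle equation, used only in the analysis. Let $\mathcal B=\{x:|h_x^\star|>\rho/2\}$. Put $q_e=0$ if $e$ has an endpoint in $\mathcal B$, and $q_e=\hat q_e$ otherwise. Then $q(0)=0$. Define
$$F(\delta)=\Pi\{L\delta+Z^*\phi(\delta)\},\qquad\phi(\delta)=(\xi-1)Z\psi(\delta)+\xi(q(\delta)-\epsilon),$$
where $\psi$ acts at each vertex. For $|\xi_e|\le3$ and $|\epsilon_e|\le\tau$, the function $\phi_e$ has three properties:

- It depends on $\delta$ only through $(\delta_a,\delta_b)$, where $e=(a,b)$.
- It is bounded by $C\tau$, and its second real derivative is bounded by $K$.
- On $\{\|\delta\|_\infty<\rho/2\}$ it is a complex polynomial in $(\delta,\xi_e)$.

For $c=1,2$ let
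$$\mathcal G_c=\{\xi:\ \max_e|\xi_e|\le3,\ \|Z^*\operatorname{diag}(\xi-1)Z\|\le c\rho\}.$$

**Lemma B.3** (Solvability). We have $\mathbb P(\xi\notin\mathcal G_1)\le\mathrm e^{-100\ell^2}$. Moving one coordinate of a point of $\mathcal G_1$ within the disc of radius $3$ gives a point of $\mathcal G_2$. On $\mathcal G_2$, both $F$ and $\hat F$ satisfy (F3) on $\mathcal H$ with $g=\gamma/4$.

*Proof.* Write $Z^*\operatorname{diag}(\xi-1)Z=\sum_e(\xi_e-1)Q_e$, where $Q_e\succeq0$ and $\sum_eQ_e=Z^*Z$. By (8), $\|Q_e\|\le K/\Delta'$. This gives the second claim. The first follows from (F1) with $R,v\le K/\Delta'$, because $\Delta'\ge K_0\ell^2/4$.

The map $\psi$ is $C$-Lipschitz and bounded by $2\rho$. Hence $q$ and $\hat q$ are $C\rho$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_w$. On $\mathcal G_2$, each of $F$ and $\hat F$ therefore differs from $\Pi L$ by a map with Lipschitz constant $C\kappa\rho\le\gamma/4$. Now apply Lemma B.2. ∎

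Let $\delta$ denote the root of $F$ on $\mathcal G_2$, and set $\delta=0$ elsewhere. Since $F(0)=-\Pi Z^*(\xi\epsilon)$, (F3) gives $\|\delta\|\le K\tau$ always. The next lemma is the core of the argument.

**Lemma B.4** (Oracle root). For each fixed array $z$, with probability at least $1-\mathrm e^{-17\ell}$,
$$\xi\in\mathcal G_1,\qquad\|\delta\|_\infty\le K\eta\le\rho/4,\qquad|(z,\delta)|\le K\eta\sqrt{\mu_*}\,\|z\| .$$

*Proof.* Steps 1–3 use only that the noises are independent and bounded by $\tau$. In particular, they remain valid when some noises are set to zero.

*Step 1: changing one cell.* Fix $\xi\in\mathcal G_1$ and $\epsilon$. For each $e$, choose arbitrary replacement values with $|\xi_e'|\le3$ and $|\epsilon_e'|\le\tau$. Let $\delta+g^e$ be the root after replacing cell $e$ alone. Only $\phi_e$ changes, so
$$F(\delta+g^e)=-t_e\,\Pi Z^*\mathbf 1_e,\qquad|t_e|\le C\tau. \tag{9}$$
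By (8), $\|Z^*\mathbf 1_e\|\le4\kappa\omega/\sqrt{\mu_*}$. Hence (F3) gives
$$\|g^e\|\le K\tau\sqrt{\mu_*}/\Delta',\qquad\|g^e\|_\infty\le K\tau/\Delta'\le\rho/8. \tag{10}$$

*Step 2: summing the squared changes.* Let $\Gamma^2=\sup_{\|z\|\le1}\sum_e(z,g^e)^2$, which is finite. We claim that $\Gamma^2\le K\tau^2\omega$.

Let $F'$ be the real derivative of $F$ at $\delta$. By Lemma B.3 it is invertible on $\mathcal H$, with inverse of norm at most $4/\gamma$. Taylor's formula turns (9) into
$$F'g^e=-\Pi Z^*(t_e\mathbf 1_e+R^e),\qquad|R^e_{ab}|\le K(|g^e_a|^2+|g_b^e|^2).$$
Given $\|z\|\le1$, choose $y\in\mathcal H$ with $(y,F'h)=(z,h)$ for all $h\in\mathcal H$. Then $\|Zy\|_w\le K$, and
$$|(z,g^e)|\le C\tau w_e|(Zy)_e|+K\sum_x\mu_x\bar y_x|g_x^e|^2,\qquad\bar y_x:=\mu_x^{-1}\sum_{e'\ni x}w_{e'}|(Zy)_{e'}| .$$
The squares of the first terms sum to at most $K\tau^2\omega$.

For the second terms, Cauchy–Schwarz gives $\|\bar y\|^2\le6\|Zy\|_w^2\le K$. Testing the definition of $\Gamma$ on the $2r$ real coordinate directions at $x$ gives $\sum_e|g_x^e|^2\le2r\Gamma^2/\mu_*$. By Cauchy–Schwarz again, and by (10),
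$$\sum_e\Big(\sum_x\mu_x\bar y_x|g_x^e|^2\Big)^2\le\max_e\|g^e\|^2\sum_x\mu_x\bar y_x^2\sum_e|g_x^e|^2\le K(\tau/\Delta')^2\,\Gamma^2 .$$
Thus $\Gamma^2\le K\tau^2\omega+\Gamma^2/2$, which proves the claim.

*Step 3: concentration.* Let $X=(z,\delta)$ with $\|z\|\le1$, viewed as a function of the pairs $(\xi_e,\epsilon_e)$. Step 2 gives $\mathsf V\le K\tau^2\omega$ on $\mathcal G_1$, and $\mathsf V\le K\tau^2MN$ always. By Lemma B.3 and (7),
$$\|\sqrt{\mathsf V}\|_{L^{20\ell}}\le K\tau\big(\sqrt\omega+\mathrm e^{\ell}\mathrm e^{-5\ell}\big)\le K\tau\sqrt\omega .$$
Now (F2), Markov's inequality and (7) give
$$\mathbb P\big(|X-\mathbb EX|>K\eta\sqrt{\mu_*}\big)\le\mathrm e^{-20\ell}. \tag{11}$$
A union bound over the $2r(M+N)\le\mathrm e^{2\ell}$ coordinate directions yields
$$\mathbb P\big(\|\delta-\mathbb E\delta\|_\infty>K\eta\big)\le\mathrm e^{-18\ell}. \tag{12}$$

*Step 4: the bias.* We use Lindeberg's replacement method. Number the cells $e=1,2,\dots$; there are at most $\mathrm e^{2\ell}$ of them. Let $\delta^{[e]}$ be the root when the noises after cell $e$ are set to zero and all multipliers are kept. We show by induction that
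$$\|\mathbb E\delta^{[e]}\|\le e\cdot\exp(-17\ell). \tag{13}$$
Without noise $F(0)=0$, so $\delta^{[0]}=0$.

Suppose (13) holds for $e-1$. Then $\|\mathbb E\delta^{[e-1]}\|_\infty\le\mathrm e^{-14\ell}\le\rho/16$. By (12) and Lemma B.3, except with probability $2\mathrm e^{-18\ell}$,
$$\xi\in\mathcal G_1\quad\text{and}\quad\|\delta^{[e-1]}\|_\infty\le\rho/8. \tag{14}$$
In this configuration, write $\delta(\zeta,y)$ for the root when $(\xi_e,\epsilon_e)$ is set to $(\zeta,y)$. Thus $\delta^{[e-1]}=\delta(\xi_e,0)$ and $\delta^{[e]}=\delta(\xi_e,\epsilon_e)$.

Let $\mathcal A$ be the event that, for all $|\zeta|\le3$ and $y\in[-\tau,\tau]$, the multipliers lie in $\mathcal G_2$ and $\|\delta(\zeta,y)\|_\infty\le\rho/4$. This event depends only on the cells other than $e$. By Step 1 it contains the event (14).

Fix the other cells so that $\mathcal A$ holds. Near each root $\delta(\zeta,y)$, the map $F$ is a complex polynomial in $(\delta,\zeta)$, and its derivative in $\delta$ is invertible. By the holomorphic implicit function theorem and uniqueness of the root, $\zeta\mapsto\delta(\zeta,y)$ is holomorphic on $|\zeta|<3$. Its power series converges uniformly on $|\zeta|=2$, so (3) gives
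$$\mathbb E_{\xi_e}\delta(\xi_e,y)=\delta(0,y)+\partial_\zeta\delta(0,y).$$
At $\zeta=0$ the map $F$ does not involve $y$. Hence neither its root $\delta_0=\delta(0,y)$ nor its derivative $F_0'$ at that root depends on $y$. Implicit differentiation gives
$$\partial_\zeta\delta(0,y)=-\big((Z\delta_0)_e+q_e(\delta_0)-y\big)\,(F_0')^{-1}\Pi Z^*\mathbf 1_e .$$
Therefore $\mathbb E_{\xi_e}\delta(\xi_e,y)$ is *affine* in $y$. Since $\epsilon_e$ is centered and independent of everything else,
$$\mathbb E\big[(\delta^{[e]}-\delta^{[e-1]})\mathbf 1_{\mathcal A}\big]=0 .$$
The complement of $\mathcal A$ contributes at most $K\tau\mathrm e^{-18\ell}\le\mathrm e^{-17\ell}$ in norm. This proves (13).

In particular $\|\mathbb E\delta\|\le\mathrm e^{-15\ell}\le\eta\sqrt{\mu_*}$. Together with (11), (12) and Lemma B.3, this proves the lemma. ∎

**Lemma B.5** (Contraction). Suppose $\xi\in\mathcal G_1$ and $\|\delta\|_\infty\le\rho/4$. Then $\hat\delta=\theta^k-\theta^\star$ satisfies $\|\hat\delta-\delta\|\le\Phi/3$, and the potential in the next round is at most $\Phi/3$.

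*Proof.* Since $\psi(\delta)=\delta$ and $F(\delta)=0$,
$$\hat F(\delta)=\Pi\{\nu h^\star+Z^*[\xi(\hat q(\delta)-q(\delta))]\}.$$
The difference $\hat q_{ab}-q_{ab}$ vanishes unless $a$ or $b$ lies in $\mathcal B$. In that case $\rho\le4(s_a+s_b)$, so
$$|\hat q_{ab}-q_{ab}|\le4\rho^2+(\rho/4+s_a)(\rho/4+s_b)\le C\rho(s_a+s_b)+s_as_b .$$
By (F4) and $\|s\|_\infty\le4\kappa$,
$$\sum_{a,b} w_{ab}s_a^2s_b^2\le\Phi^4+32\kappa^2\lambda\Phi^2\le C\kappa^2\rho^2\Phi^2.$$
With (8) and Lemma B.2, this gives $\|\hat F(\delta)\|\le C\kappa^2\rho\Phi$. By (F3),
$$\|\hat\delta-\delta\|\le C\kappa^5\rho\,\Phi=Cc_0\Phi\le\Phi/3.$$
Taking real parts and projecting onto the ball of radius $2\kappa$ do not increase the distance to $\theta^\star_x$. So the next value of $s_x$ is at most $(|\hat\delta_x|-\rho/4)_+\le|\hat\delta_x-\delta_x|$. ∎

**Lemma B.6** (Factor recovery). Let $c\in\mathbb R^{\mathcal V}$ be determined by the labels and by the outcomes and multipliers of folds $1,\dots,T-1$. With probability at least $1-2\mathrm e^{-6\ell}$, the conclusions of Lemma B.1 hold, and
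$$\|\check\theta-\theta^\star\|_\infty+\|\hat\theta-\theta^\star\|_\infty\le K\eta,\qquad\Big|\sum_xc_x(\hat\theta_x-\theta_x^\star)\Big|\le K\eta\,|c| .$$

*Proof.* Lemma B.1 gives $\Phi\le\rho$ in round $2$. Apply Lemmas B.4 and B.5 round by round. In round $k$ they give $\|\hat\delta-\delta\|\le\rho\,3^{1-k}$. For $k\ge T-1$ this is at most $\mathrm e^{-\ell}\le\eta\sqrt{\mu_*}$, and the first bound follows.

For the second bound, use Lemma B.4 in round $T$ with $z_x=c_xy/\mu_x$, for each of the $r$ standard basis vectors $y$. Each such array has $\|z\|\le|c|/\sqrt{\mu_*}$. The total failure probability is at most $\mathrm e^{-6\ell}+(T+r)\mathrm e^{-17\ell}$. ∎

### B.3 Proof of Finite-sample bound, Asymptotic Normality and Lower bound

*Proof of Theorem 4.5.* Put $u_i^\star=G^{-\top}u_i$ and $v_j^\star=Gv_j$. Apply Lemma B.6 to the $r$ coordinates of $(\varpi_a\check\theta_a)_{a\in I}$, extended by zero, and to their $r$ counterparts for $J$. Including the reduction to bounded noise, the failure probability is at most $(4r+1)\mathrm e^{-6\ell}\le\mathrm e^{-4\ell}$.

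On a balanced set, the average of $\theta_x^\star\theta_x^{\star\top}$ is at least $4\gamma\,\mathrm{Id}$. The indicator of a balanced subset of $I$ is therefore feasible in step 2 of Algorithm 1. Hence $\bar n:=\sum_I\varpi_a\ge n_I$, and $\varpi\equiv1$ if $I$ is balanced. Since $\|\hat\theta-\check\theta\|_\infty\le K\eta$, we also have $\|H_I^{-1}\|\le2/(\gamma\bar n)$. Now
$$H_I(\hat v_j-v_j^\star)=\sum_I\varpi_a\theta_a^\star\epsilon_{aj}+\sum_I\varpi_a(\check\theta_a-\theta_a^\star)\epsilon_{aj}-\sum_I\varpi_a\check\theta_a(\hat\theta_a-\theta^\star_a)^\top v_j^\star .$$
The third sum has norm at most $K\eta\sqrt{\bar n}$, by Lemma B.6 and $\sum\varpi_a^2\le\bar n$.

The noises $\epsilon_{aj}$ are independent of everything used by Algorithm 2. By the sub-Gaussian tail bound, the first two sums have norms at most $K\sqrt{t\bar n}$ and $K\eta\sqrt{t\bar n}$, each except with probability $\mathrm e^{-t}$. The same argument applies to $J$. Thus
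$$|\hat v_j-v_j^\star|\le K\sqrt{t/n_I},\qquad|\hat u_i-u_i^\star|\le K\sqrt{t/n_J}. \tag{15}$$
Insert these bounds in
$$\hat u_i^\top\hat v_j-S_{ij}=u_i^{\star\top}(\hat v_j-v_j^\star)+v_j^{\star\top}(\hat u_i-u_i^\star)+(\hat u_i-u_i^\star)^\top(\hat v_j-v_j^\star).$$
The last term is at most $Kt/\sqrt{n_In_J}\le K\sqrt{t/n_*}$. This proves (5).

If $I$ is balanced, then $\|H_I^{-1}-(\sum_I\theta_a^\star\theta_a^{\star\top})^{-1}\|\le K\eta/n_I$. Since (1) does not depend on the basis,
$$\Big|u_i^{\star\top}(\hat v_j-v_j^\star)-\sum_I\beta_a\epsilon_{aj}\Big|\le K\eta\sqrt{t/n_I}.$$
Together with the same bound for $J$, this proves (6). ∎

*Proof of Theorem 4.6.* The remainder in (6) is $O_p(\eta n_*^{-1/2}+n_*^{-1})=o_p(\mathrm{se})$. Balance gives $|\beta_a|\le K/n_I$ and $|\alpha_b|\le K/n_J$. So the third absolute moments of the independent terms $\beta_a\epsilon_{aj}$ and $\alpha_b\epsilon_{ib}$ sum to $O(n_*^{-2})=o(\mathrm{se}^3)$. Lyapunov's theorem gives the normal limit with $\mathrm{se}$ in the denominator.

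The variable $\sum_I\beta_a^2\epsilon_{aj}^2+\sum_J\alpha_b^2\epsilon_{ib}^2$ has mean $\mathrm{se}^2$ and variance $O(n_*^{-3})=o(\mathrm{se}^4)$. By Lemma B.6 and (15),
$$\max_I|\hat\beta_a-\beta_a|=o_p(1/n_I),\qquad\max_I|Y_{aj}-\hat\theta_a^\top\hat v_j-\epsilon_{aj}|=o_p(1).$$
Also $\sum_I\epsilon_{aj}^2=O_p(n_I)$, and the same estimates hold for $J$. Hence $\widehat{\mathrm{se}}^{\,2}$ differs from that variable by $o_p(1/n_*)$. So $\widehat{\mathrm{se}}/\mathrm{se}\to1$ in probability, and Slutsky's lemma finishes the proof. ∎

*Proof of Theorem 4.7.* Work in the normalized basis. Put
$$G_u=\sum_{\bar I}u_au_a^\top\succeq\frac{n_I}\kappa\mathrm{Id},\qquad G_v=\sum_{\bar J}v_bv_b^\top\succeq\frac{n_J}{\kappa^3}\mathrm{Id},$$
$$v_j(y)=v_j+\frac{y\sigma^2}{\overline{\mathrm{se}}}G_u^{-1}u_i,\qquad u_i(y)=u_i+\frac{y\sigma^2}{\overline{\mathrm{se}}}G_v^{-1}v_j .$$
We have $|\bar\beta|^2=u_i^\top G_u^{-1}u_i$ and $|\bar\alpha|^2=v_j^\top G_v^{-1}v_j$. So the two displacements have norms at most $K|y|/\sqrt{n_I}$ and $K|y|/\sqrt{n_J}$. This bounds the change in every mean, and shows that
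$$|S_{ij}(y)-S_{ij}-y\,\overline{\mathrm{se}}|\le Ky^2/\sqrt{n_In_J}.$$

The cell $(i,j)$ is unobserved. The observed means therefore move by exactly $y\sigma^2(\bar\beta,\bar\alpha)/\overline{\mathrm{se}}$, which is a Gaussian shift with Fisher information $1$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error for $y$ below by $1/(1+\mathcal I)$, where $\mathcal I$ is the Fisher information of a smooth prior density vanishing at $\pm R$. The density $R^{-1}\cos^2(\pi y/2R)$ has $\mathcal I=\pi^2/R^2$. Apply this to the estimator $(\hat A/f(d)-S_{ij})/\overline{\mathrm{se}}$ of $y$, and use the triangle inequality in $L^2$. ∎

### B.4 Proof of Data Efficiency

*Proof of Theorem 4.9.* Go through the entries in the given order. Suppose an entry outside item $j$ takes level $d_0$, and had conditional probability $p'\ge p$ of doing so. Mark it with probability $p/p'$, using a fresh coin. Treat the entries $(a,j)$ with $a\ne i$ in the same way, with level $d$ and $p_d$. Given the past, each mark has probability exactly $p$ or $p_d$. The marks are therefore independent.

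Let $W^\circ$ be $1/p$ on the marked anchor cells and zero elsewhere. Apply (F1) as in Lemma B.1, now with $R,v\le K/\Delta$. Except with probability $\mathrm e^{-5\ell}$, the matrix $W^\circ/\sqrt{MN}$, the row and column averages, and the local Gram matrices are all within $K\eta$ of their means. Then Assumption 4.4 holds.

By (F1), except with probability $Cr\exp(-Mp_d/K)\le\mathrm e^{-t}$, the marked rows of column $j$ number between $Mp_d/2$ and $2Mp_d$ and satisfy $\sum u_au_a^\top\succeq\frac12Mp_d\Sigma_u$. As $\kappa\ge4$, they form a balanced set. So $n_I\ge Mp_d/2\ge t$. In the same way $n_J\ge Np/2$, except with probability $\mathrm e^{-5\ell}$.

Assumption 4.4 and these two inequalities are properties of $\mathcal E$ alone. Condition on $\mathcal E$ and apply (5). ∎

*Proof of Corollary 4.10.* Part (a) is a special case of Theorem 4.9. Part (b) is the first-moment count of Luo and Zhang (2026). There are at most $(mn)^g$ choices of $g$ rows and $g$ items. Each choice is a complete mixed anchor with probability $p_d^g\big(\sum_{d'}p_{d'}^{g+1}\big)^g\le(l\,p_d\,p_{\max}^{g+1})^g$. ∎
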